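\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cov}{\mathrm{cov}}

\title{On the Long-Run Coverage of Aggregated Adaptive Conformal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Adaptive conformal inference (ACI) has long-run coverage $1-\alpha$ on every data sequence.  DtACI and AgACI choose its step size by aggregating several copies of it.  We show that neither DtACI with constant parameters nor AgACI inherits the guarantee.  For DtACI with learning rate $\eta$ and mixing rate $\sigma$, the worst coverage over all sequences and all grids of step sizes at most $\gamma$ is $(1-\alpha)\sigma/(1-e^{-\eta\alpha})$, up to a factor $1+\gamma/2+\sigma/(\eta\alpha)$.  At the customary values of $\eta$ and $\sigma$ this is below $0.4\%$, for a target of $90\%$.  On every grid in the usual range, a single sequence makes DtACI undercover for all $\eta$ and $\sigma$.  AgACI and the averaged form of DtACI undercover however their weights are learned.  For a target of $90\%$ and positive step sizes, they cover exactly $80\%$ of a ten-periodic sequence.
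\end{abstract}

\maketitle

\section{Introduction}

In online conformal prediction, each time $t\geq1$ comes with prediction sets $C_t(x)$ that shrink as the level $x\in\R$ grows.  We choose a level, and then an outcome $Y_t$ is revealed.  Following \cite{GC24}, the outcome is summarized by the largest level $\beta_t\in[0,1]$ whose set contains it.  So a level $x$ \emph{errs} at time $t$ if $\beta_t<x$, and it \emph{covers} otherwise.  Every sequence $\beta_1,\beta_2,\ldots\in[0,1]$ can occur.  For example, take
\begin{equation}\label{real}
C_t(x):=[-(1-x),\,1-x]\quad\text{for }x\in[0,1],\qquad Y_t:=1-\beta_t,
\end{equation}
with $C_t(x):=\R$ for $x<0$ and $C_t(x):=\emptyset$ for $x>1$.  Given $\alpha\in(0,1)$, the goal is to cover a fraction $1-\alpha$ of the time, with no assumption on the data.

Adaptive conformal inference (ACI) \cite{GC21} achieves this goal with any positive step size.  The quality of its sets depends strongly on that step size, however.  A standard remedy is to run several copies of ACI, called experts, and to weight them by their past performance.  The best known methods of this kind are AgACI \cite{ZFG22} and dynamically-tuned ACI (DtACI) \cite{GC24}.

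\begin{definition}[\textbf{ACI experts and DtACI {\cite{GC21,GC24}}}]\label{dtaci}
A grid consists of $k\geq2$ step sizes $0<\gamma_1<\cdots<\gamma_k$.  Expert $i$ starts at the level $x_1^i:=\alpha$.  For $t\geq1$, its error, its pinball loss and its next level are
\begin{equation}\label{aci}
e_t^i:=1_{\{\beta_t<x_t^i\}},\qquad
\ell_t^i:=(\alpha-e_t^i)(\beta_t-x_t^i)\geq0,\qquad
x_{t+1}^i:=x_t^i+\gamma_i(\alpha-e_t^i).
\end{equation}
Fix $\eta>0$ and $\sigma\in(0,1)$.  Define weights by $p_1^i:=1/k$ and
\begin{equation}\label{weights}
p_{t+1}^i:=(1-\sigma)\frac{p_t^ie^{-\eta\ell_t^i}}{Z_t}+\frac{\sigma}{k},
\qquad Z_t:=\sum_{j=1}^kp_t^je^{-\eta\ell_t^j}.
\end{equation}
At time $t$, DtACI outputs $x_t^i$ with probability $p_t^i$.  Its coverage up to time $T$ is
\[
\cov_T:=\frac1T\sum_{t=1}^T\sum_{i=1}^kp_t^i(1-e_t^i).
\]
\end{definition}

The weights do not depend on the random draws.  So on any fixed sequence, the realized fraction of covered outcomes is $\cov_T+o(1)$ almost surely, by Hoeffding's inequality.

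\begin{remark}
There are two common ways to avoid randomization.
\begin{itemize}
\item Output $\sum_ip_t^ix_t^i$, with weights from \eqref{weights} (averaged DtACI \cite{GC24}).
\item Average the upper and the lower endpoints of the experts' intervals separately, with weights from Bernstein online aggregation \cite{Win17} (AgACI \cite{ZFG22}).
\end{itemize}
\end{remark}

For $\alpha=0.1$, the customary parameters, taken from \cite{GC24}, are
\begin{equation}\label{default}
\eta\approx2.76,\qquad\sigma=0.001,\qquad(\gamma_1,\ldots,\gamma_8)=(0.001,0.002,0.004,\ldots,0.128).
\end{equation}

Each expert has exact long-run coverage \cite{GC21}.  Indeed, a negative level rises and a level above $1$ falls, so $x_t^i\in[-\gamma_i,1+\gamma_i]$ for all $t$.  Summing \eqref{aci} over an interval $I$ of times gives
\begin{equation}\label{balance}
\Big|\sum_{t\in I}e_t^i-\alpha|I|\Big|\leq\frac1{\gamma_i}+2.
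\end{equation}
For the aggregate, the known guarantee requires the adaptation to die out.

\begin{theorem}[{\cite[Theorem 3.2 of the arXiv version]{GC24}}]\label{gcthm}
Replace $\eta,\sigma$ in \eqref{weights} by sequences $\eta_t,\sigma_t$ tending to zero.  Then $\cov_T\to1-\alpha$ for every sequence $\beta_1,\beta_2,\ldots$.
\end{theorem}

For constant parameters, the error bound behind Theorem \ref{gcthm} is at least of order $(\eta+\sigma)/\gamma_1$, which says nothing at \eqref{default}.  Yet constant parameters are what allow DtACI to keep reacting to distribution shift.  For AgACI, Gibbs and Cand\`es note that long-run coverage ``has only been observed empirically'' \cite[Section 3.3]{GC24}.

This leaves two questions.  Do DtACI with constant parameters and AgACI have long-run coverage $1-\alpha$?  If not, must their coverage at least be close to $1-\alpha$, as it is in experiments?

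\subsection{Our Contribution}

The answer to both questions is no.  Our main result identifies the coverage that $\eta$ and $\sigma$ do guarantee.

\begin{theorem}[Main]\label{main}
Fix $\alpha,\sigma\in(0,1)$ and $\eta>0$.
\begin{itemize}
\item[(i)] For every grid and every sequence $\beta_1,\beta_2,\ldots$, DtACI satisfies
\[
\liminf_{T\to\infty}\cov_T\geq\frac{(1-\alpha)\sigma}{1-(1-\sigma)e^{-\eta\alpha(1+\gamma_k/2)}}.
\]
\item[(ii)] Let $\delta>0$.  Every grid can be enlarged, without changing its largest step size, to a grid with $\gamma_{i+1}\leq2\gamma_i$ for all $i$ on which some sequence $\beta_1,\beta_2,\ldots$ gives
\[
\limsup_{T\to\infty}\cov_T\leq\frac{(1-\alpha)\sigma}{1-e^{-\eta\alpha}}+\delta.
\]
\end{itemize}
\end{theorem}

Apart from $\delta$, the two bounds differ by a factor of at most $1+\gamma_k/2+\sigma/(\eta\alpha)$.  This follows from $1-e^{-cz}\leq c(1-e^{-z})$ and $e^z-1\geq z$, for $c\geq1$ and $z>0$.  Take $\alpha,\eta,\sigma$ as in \eqref{default}, and allow any grid with largest step size $0.128$.  Then the worst long-run coverage lies between $0.35\%$ and $0.38\%$, although every expert covers $90\%$ of the time.

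\subsection{Outline of Proof of Theorem \texorpdfstring{\ref{main}}{Main}}

\begin{itemize}
\item The average loss of an expert is at most about $\alpha(1-\alpha)$.  By Jensen's inequality, this limits how small its weight can be at the times when it covers, which gives (i).
\item For (ii), use $m$ groups of experts, each much slower and much larger than the one before.  Slower groups are kept at lower levels.
\item A system of switches selects an active group and places $\beta_t$ just below it.  That group errs with almost no loss.  The slower groups cover, with a larger loss.
\item By \eqref{balance}, some group is active except for about a fraction $(1-\alpha)^m$ of the time.
\item The switches change rarely, so the weights have time to settle.  The active group outnumbers the faster groups and outperforms the slower ones.  It therefore holds all the weight except about $\sigma/(1-e^{-\eta\alpha})$, which mixing keeps on the slowest group.
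\end{itemize}

The grid in Theorem \ref{main}(ii) is very large.  The next result shows that undercoverage itself needs no special grid.  In particular, it occurs at \eqref{default}.

\begin{theorem}\label{main2}
Let $\alpha\in(0,1)$, and take any grid with $\gamma_1\leq\alpha$ and $\gamma_k\leq1-\alpha$.  There is a sequence $\beta_1,\beta_2,\ldots$ on which DtACI satisfies $\limsup_{T\to\infty}\cov_T<1-\alpha$ for every $\eta>0$ and every $\sigma\in(0,1)$.  The sequence is eventually periodic if $\alpha$ is rational.
\end{theorem}

The averaged methods fail even when the adaptation dies out, so Theorem \ref{gcthm} has no analogue for them.

\begin{theorem}\label{main3}
Let $\alpha<1/2$, and take any grid with $\gamma_k<1/2$.  There is a sequence on which AgACI and averaged DtACI have long-run coverage $1-k\alpha/(k-1)$.  If $1/\alpha$ is an integer, there is an eventually periodic sequence on which they have long-run coverage $1-2\alpha$.  Both statements hold for every way of choosing positive weights.
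\end{theorem}

For the grid \eqref{default}, the second sequence is $\beta_1=1$ followed by repetitions of
\[
0.1001,\ 1,\ 1,\ 1,\ 1,\ 1,\ 1,\ 1,\ 1,\ 0.1.
\]
We also show that suitable grids of $k$ step sizes bring the coverage of averaged DtACI down to about $(1-\alpha)^k$.

\subsection{Organization}

Sections \ref{secunroll}, \ref{secswitch} and \ref{secsteady} contain the lemmas for Theorem \ref{main}, and Section \ref{secmain} assembles them.  Section \ref{secevery} proves Theorem \ref{main2}.  Section \ref{secavg} treats the averaged methods and proves a more general form of Theorem \ref{main3}.

\subsection{Further Discussion and Related Work}

\subsubsection{Methods with coverage guarantees}
Long-run coverage on arbitrary sequences is known for ACI, for multivalid prediction \cite{BGJ22}, and for quantile tracking with decaying step sizes \cite{ABB24}.  The strongly adaptive method of \cite{BWX23} has a coverage bound that involves the stability of its weights.  Gui, Barber and Ma \cite{GBM26} study what it costs to enforce long-run coverage.  In applications, DtACI is sometimes chosen for its coverage guarantee \cite{CD26}, while Doyle \cite{Doy25} points out that Theorem \ref{gcthm} is unavailable once the parameters are fixed.  Our results show that this restriction cannot be removed.

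\subsubsection{Regret, averaging and coverage}
Small regret for the pinball loss does not in general imply coverage \cite{RKR25,AJT25}.  That fact does not decide our questions, since here the output is built from experts that all satisfy \eqref{balance}.  Gasparin and Ramdas \cite{GR24} identify the correlation between weights and errors as the quantity governing the coverage of a weighted vote.  Theorems \ref{main} and \ref{main2} show that for DtACI this correlation can have the wrong sign and can be nearly total.  A factor of two like that in Theorem \ref{main3} is familiar from averaging $p$-values \cite{VW20}.  There the dependence may be chosen freely, whereas here it must be produced by the recursion \eqref{aci}.

\subsubsection{Techniques}
The update \eqref{weights} is the fixed-share rule of Herbster and Warmuth \cite{HW98}, and its expansion over restart times in Section \ref{secunroll} is standard.  In Section \ref{secevery} we feed a forgetful recursion an input that is balanced over each cycle, and we obtain the sign of the bias by comparing the weights at two phases of the cycle.  Heilman and Mohanty \cite{HM26}, building on \cite{RKK18}, use this device to show that the Adam optimizer can have linear regret for all of its decay parameters.

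\subsubsection{Scope}
Our sequences are fixed in advance, but they are worst cases, and we make no claim about exchangeable data.  For randomized DtACI on the eight step sizes in \eqref{default}, we prove that the loss of coverage is positive but do not determine its worst-case size.

\section{Unrolling the Weights}\label{secunroll}

For $s\leq t$, put
\[
L_{s,t}^i:=\sum_{u=s}^{t-1}\ell_u^i,\qquad c_{s,t}:=\prod_{u=s}^{t-1}\frac{1-\sigma}{Z_u}.
\]
Induction on $t$ in \eqref{weights} gives
\begin{equation}\label{unroll}
p_t^i=c_{s,t}\,p_s^i\,e^{-\eta L_{s,t}^i}+\frac\sigma k\sum_{\tau=s+1}^tc_{\tau,t}\,e^{-\eta L_{\tau,t}^i}.
\end{equation}
The losses are nonnegative, so $Z_u\leq1$ and $c_{\tau,t}\geq(1-\sigma)^{t-\tau}$.  Taking $s=1$, we obtain
\begin{equation}\label{plower}
p_t^i\geq\frac\sigma k\sum_{n=0}^{t-1}(1-\sigma)^ne^{-\eta L_{t-n,t}^i}.
\end{equation}

\begin{lemma}\label{jensen}
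For every sequence $\beta_1,\beta_2,\ldots$, every expert $i$ and every $n\geq0$,
\[
\liminf_{T\to\infty}\frac1T\sum_{t=n+1}^T(1-e_t^i)\,e^{-\eta L_{t-n,t}^i}\geq(1-\alpha)\,e^{-n\eta\alpha(1+\gamma_i/2)}.
\]
\end{lemma}

\begin{proof}
We drop the index $i$.  Since $\beta_t\in[0,1]$, we have $(\alpha-e_t)\beta_t\leq\alpha(1-e_t)$.  Squaring the update in \eqref{aci} gives
\[
-(\alpha-e_t)x_t=\frac\gamma2(\alpha-e_t)^2+\frac{x_t^2-x_{t+1}^2}{2\gamma}.
\]
By \eqref{balance}, both $\sum_{t\leq T}\alpha(1-e_t)$ and $\sum_{t\leq T}(\alpha-e_t)^2$ equal $\alpha(1-\alpha)T+O(1)$.  The levels are bounded, so
\[
\sum_{t=1}^T\ell_t\leq\alpha(1-\alpha)(1+\gamma/2)T+O(1).
\]
Let $A:=\{n<t\leq T\colon e_t=0\}$, so that $|A|=(1-\alpha)T+O(1)$.  Each loss appears in at most $n$ of the sums $L_{t-n,t}$.  Hence the mean of $L_{t-n,t}$ over $t\in A$ is at most $n\alpha(1+\gamma/2)+O(1/T)$.  Jensen's inequality for $z\mapsto e^{-\eta z}$ finishes the proof.
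\end{proof}

\section{A Hierarchy of Switches}\label{secswitch}

We next construct a sequence on which groups of experts take turns erring.  The weights play no role in this section.

Fix $m\geq1$, $\mu>0$ and numbers $a_1,\ldots,a_m,b_0,\ldots,b_m$ such that
\begin{equation}\label{levels}
b_0=1,\qquad0\leq b_j<a_j,\qquad a_j+4\mu<b_{j-1},\qquad\forall\,1\leq j\leq m.
\end{equation}
Let $R>4/\mu$.  For $1\leq j\leq m$, group $j$ is a nonempty finite set of experts whose step sizes satisfy
\begin{equation}\label{speeds}
R^j\leq1/\gamma\leq R^j+1.
\end{equation}
Choose a leader in each group, and let $z_t^j$ be the level of leader $j$.  At time $t$, switch $j$ is \emph{on} if $z_t^j\geq a_j+2\mu$ and \emph{off} if $z_t^j\leq a_j+\mu$.  Otherwise it keeps its previous state, which is off before time $1$.  Let $J_t$ be the largest index of a switch that is on, or $0$ if there is none.  Define
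\begin{equation}\label{betadef}
\beta_t:=b_{J_t}.
\end{equation}
Together with \eqref{aci}, this determines the sequence $\beta_1,\beta_2,\ldots$.

\begin{lemma}\label{switch}
The sequence \eqref{betadef} has the following properties.
\begin{itemize}
\item[(i)] If $J_t=j\geq1$, all levels in group $j$ exceed $a_j$ at time $t$.
\item[(ii)] For all large $t$ and all $j\geq1$, all levels in group $j$ are less than $a_j+4\mu$.
\item[(iii)] For all large $T$, the index $J_t$ changes $O(T/R)$ times up to time $T$, and
\[
|\{t\leq T\colon J_t\leq j\}|=(1-\alpha)^{m-j}T+O(T/R),\qquad\forall\,0\leq j\leq m.
\]
The implied constants depend only on $m$ and $\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
We first show that each group stays together.  Take two of its members, with step sizes $\gamma,\gamma'$, levels $x_t,x_t'$ and errors $e_t,e_t'$.  Let $D_t:=\sum_{u<t}(e_u'-e_u)$.  By \eqref{aci},
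\[
\frac{x_t-x_t'}{\gamma}=D_t+(x_t'-\alpha)\Big(\frac1{\gamma'}-\frac1\gamma\Big).
\]
The last term has absolute value at most $2$, by \eqref{speeds}.  If $D_t=2$, then $x_t\geq x_t'$, so $e_t\geq e_t'$ and $D_{t+1}\leq D_t$.  The case $D_t=-2$ is symmetric.  Since $D_t$ is an integer that starts at $0$ and moves by at most $1$, we get $|D_t|\leq2$ and
\begin{equation}\label{spread}
|x_t-x_t'|\leq4/R<\mu,\qquad\forall\,t\geq1.
\end{equation}

While switch $j$ is on, $z_t^j>a_j+\mu$, so \eqref{spread} gives (i).  At those times $\beta_t\leq b_j<z_t^j$, so leader $j$ errs and its level falls.  Hence $z_t^j<a_j+2\mu$ at some time.  From then on $z_t^j<a_j+3\mu$, since one step moves it by less than $\mu$.  With \eqref{spread}, this gives (ii).

Between two changes of switch $i$, its leader moves by at least $\mu$, which takes at least $\mu R^i$ steps.  So for large $T$, switch $i$ changes $O(T/R^i)$ times up to time $T$.  This bounds the number of changes of $J_t$.  It also shows that $U_j:=\{t\leq T\colon J_t\leq j\}$ is a union of $O(T/R^{j+1})$ intervals.

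Let $j\geq1$ and $t\in U_j$.  If $J_t=j$, leader $j$ errs.  If $J_t<j$, then $z_t^j<a_j+2\mu<b_{j-1}\leq\beta_t$, so it covers.  Applying \eqref{balance} to leader $j$ on each interval of $U_j$ gives
\[
|U_j|-|U_{j-1}|=\alpha|U_j|+O(R^j)\cdot O(T/R^{j+1})=\alpha|U_j|+O(T/R).
\]
Since $|U_m|=T$, downward induction on $j$ proves (iii).
\end{proof}

\section{Steady-State Weights}\label{secsteady}

We now bound the weight outside one group after a long stretch of time in which that group has almost no loss.  Partition the $k$ experts into nonempty groups $0,1,\ldots,m$.  Let $\pi_i$ be the fraction of the experts that lie in group $i$, and let $P_t^i$ be the total weight of group $i$.

\begin{lemma}\label{steady}
Fix $1\leq j\leq m$ and $\eps>0$.  Fix $\nu>0$ and $\lambda_{j+1},\ldots,\lambda_m>\nu$, with
\begin{equation}\label{nusmall}
(1-\sigma\pi_j)e^{\eta\nu}\leq1-\sigma\pi_j/2.
\end{equation}
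There is an integer $n$, depending only on these numbers and on $\eta,\sigma,\pi_0,\ldots,\pi_m$, with the following property.  Suppose that at each of the times $t-n,\ldots,t-1$, all losses in group $j$ are at most $\nu$, and all losses in each group $i>j$ are at least $\lambda_i$.  Then
\begin{equation}\label{outside}
1-P_t^j\leq2\sum_{i<j}\frac{\pi_i}{\pi_j}+\sum_{i>j}\frac{\sigma\pi_i}{1-e^{-\eta(\lambda_i-\nu)}}+\eps.
\end{equation}
\end{lemma}

\begin{proof}
Put $y_t^i:=P_t^i/P_t^j$ and $W_t:=\sum_{i\neq j}y_t^i$.  Then $1+W_t=1/P_t^j\leq1/(\sigma\pi_j)$.  Set $\lambda_i:=0$ for $i<j$.  At a time $t$ when the loss bounds hold, \eqref{weights} gives $P_{t+1}^i=A^i+\sigma\pi_i$, where the numbers $A^i>0$ satisfy
\[
A^i/A^j\leq e^{-\eta(\lambda_i-\nu)}y_t^i,\qquad\forall\,i\neq j.
\]
For $i>j$, it follows that
\begin{equation}\label{slowrec}
y_{t+1}^i\leq\frac{A^i}{A^j}+\frac{\sigma\pi_i}{P_{t+1}^j}\leq e^{-\eta(\lambda_i-\nu)}y_t^i+\sigma\pi_i(1+W_{t+1}).
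\end{equation}
For $i<j$, note that $y_{t+1}^i$ is a convex combination of $A^i/A^j$ and $\pi_i/\pi_j$.  The coefficient of the latter is $\sigma\pi_j/P_{t+1}^j\geq\sigma\pi_j$.  Therefore
\begin{equation}\label{fastrec}
y_{t+1}^i\leq(1-\sigma\pi_j)e^{\eta\nu}\max\Big(y_t^i,\frac{\pi_i}{\pi_j}\Big)+\sigma\pi_i
\stackrel{\eqref{nusmall}}{\leq}\Big(1-\frac{\sigma\pi_j}2\Big)\max\Big(y_t^i,\frac{\pi_i}{\pi_j}\Big)+\sigma\pi_i.
\end{equation}

For each $n$, take the supremum of $y_t^i$ over all sets of experts with the given fractions, all loss sequences, and all $t$ for which the loss bounds hold at times $t-n,\ldots,t-1$.  This supremum is finite and nonincreasing in $n$.  Call its limit $\bar y^i$, and define $\bar W$ in the same way.  Passing to the limit in \eqref{slowrec} and \eqref{fastrec} gives
\[
\bar y^i\leq\frac{\sigma\pi_i(1+\bar W)}{1-e^{-\eta(\lambda_i-\nu)}}\quad\text{for }i>j,
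\qquad\bar y^i\leq\frac{2\pi_i}{\pi_j}\quad\text{for }i<j.
\]
Since $\bar W\leq\sum_{i\neq j}\bar y^i$, the ratio $\bar W/(1+\bar W)$ is at most the right side of \eqref{outside} without $\eps$.  As $1-P_t^j=W_t/(1+W_t)$, any large enough $n$ has the stated property.
\end{proof}

\section{Main Theorem}\label{secmain}

\begin{proof}[Proof of Theorem \ref{main}]
For (i), multiply \eqref{plower} by $1-e_t^i$, average over $t\leq T$, and sum over $i$.  Fatou's lemma and Lemma \ref{jensen} give
\[
\liminf_{T\to\infty}\cov_T\geq(1-\alpha)\sigma\sum_{n\geq0}(1-\sigma)^ne^{-n\eta\alpha(1+\gamma_k/2)},
\]
which is the stated bound.

For (ii), write $\kappa:=\sigma/(1-e^{-\eta\alpha})$ and $\eps:=\delta/5$.

\textbf{Step 1. Levels and group fractions.}  Choose $m\geq2$, then $\theta\in(0,1/2)$, and then an integer $K\geq2$, so that
\begin{equation}\label{choices}
(1-\alpha)^m<\eps,\qquad
\frac{\sigma}{1-e^{-\eta\alpha(1-2\theta)}}<\kappa+\eps,\qquad
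\frac1{K-1}\Big(2+\frac{\sigma}{1-e^{-\eta\alpha\theta/(2m)}}\Big)<\eps.
\end{equation}
Let $\pi_0,\ldots,\pi_m$ be proportional to $1,K,\ldots,K^m$, with sum $1$.  Then
\begin{equation}\label{geom}
\sum_{i<j}\pi_i\leq\sum_{i<j}\frac{\pi_i}{\pi_j}\leq\frac1{K-1},\qquad\forall\,1\leq j\leq m.
\end{equation}
Put $b_j:=1-j\theta/m$ for $0\leq j<m$, and $b_m:=0$.  For $\mu>0$, put
\[
a_j:=b_j+\mu,\qquad\nu:=5\mu,\qquad
\lambda_i:=\alpha(\theta/m-5\mu)\ \text{ for }i<m,\qquad
\lambda_m:=\alpha(1-\theta-5\mu).
\]
Choose $\mu$ so small that \eqref{levels} holds, \eqref{nusmall} holds for all $j$, and
\begin{equation}\label{gaps}
\lambda_i-\nu\geq\frac{\alpha\theta}{2m}\ \text{ for }i<m,\qquad\lambda_m-\nu\geq\alpha(1-2\theta).
\end{equation}
Let $n$ be the largest of the integers given by Lemma \ref{steady} for $j=1,\ldots,m$.  None of these choices depends on the step sizes or on the number of experts.

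\textbf{Step 2. The grid.}  Let $R>4/\mu$ be large enough that $1/R$ is less than all the given step sizes.  Group $0$ consists of the given step sizes, together with successive halvings of the largest one, continued until they are less than $1/(R^m+1)$.  Let $M$ be its size.  For $1\leq j\leq m$, group $j$ consists of $MK^j$ new and distinct step sizes satisfying \eqref{speeds}.  The resulting grid has the original maximum, consecutive ratios at most $2$, and group fractions $\pi_0,\ldots,\pi_m$.  Define the sequence by \eqref{betadef}, which does not involve group $0$.

\textbf{Step 3. The coverage.}  Let $t$ be large, and suppose $J_t=j\geq1$.  By Lemma \ref{switch}(i) and (ii), all levels in group $j$ lie in $(b_j,b_j+5\mu)$.  So these experts err, with loss at most $\nu$.  An expert in a group $i>j$ has level less than $b_i+5\mu$.  So its loss is at least $\alpha(b_j-b_i-5\mu)\geq\lambda_i$.

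Call a large time $t$ \emph{settled} if $J_{t-n}=\cdots=J_t$.  At a settled time with $J_t=j\geq1$, DtACI covers with probability at most $1-P_t^j$.  By Lemma \ref{steady} and \eqref{choices}--\eqref{gaps},
\[
1-P_t^j\leq\kappa+3\eps\quad\text{if }j<m,\qquad1-P_t^j\leq2\eps\quad\text{if }j=m.
\]
By Lemma \ref{switch}(iii), unsettled times have upper density $O(n/R)$.  Times with $J_t=0$ have upper density at most $\eps+O(1/R)$, and times with $J_t<m$ have upper density at most $1-\alpha+O(1/R)$.  Hence
\[
\limsup_{T\to\infty}\cov_T\leq(1-\alpha)\kappa+4\eps+O\big((n+\kappa+1)/R\big).
\]
The last term is less than $\eps$ when $R$ is large enough.
\end{proof}

\section{DtACI on a Fixed Grid}\label{secevery}

The sequence for Theorem \ref{main2} is divided into rounds, and the experts disagree exactly twice in each round.  At the first disagreement only expert $1$ errs.  At the second, all the others err.  We arrange that expert $1$ has more weight at the first than at the second, whatever $\eta$ and $\sigma$ are.

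\begin{proof}[Proof of Theorem \ref{main2}]
\textbf{Step 1. The sequence.}  Experts $2,\ldots,k$ will always err together.  Put $S_t:=\sum_{v<t}(\alpha-e_v^k)$, so that $x_t^i=\alpha+\gamma_iS_t$ for $i\geq2$.  The same formula holds for $i=1$ at the start of each round.  A round has four parts.
\begin{itemize}
\item[(a)] Play $\beta_t=0$ if $S_t\geq0$, so that all experts err.  Play $\beta_t=1$ if $S_t<0$, so that none does.  Do this for at least $n_0$ steps, with $n_0$ chosen below, and then stop at the next step that takes $S$ from nonnegative to negative.  Let $s$ be the time just after that step, so that $S_s\in[-(1-\alpha),0)$.
\item[(b)] At time $s$, expert $1$ has the strictly highest level.  This level is positive, since $\gamma_1\leq\alpha$.  Play $\beta_s=\max(x_s^2,0)$.  Only expert $1$ errs.  Until part (d) is played, its level is then $\alpha+\gamma_1(S_t-1)$.
\item[(c)] Play $\beta_t=1$ for $s<t<u$, where $u-1$ is the first time after $s$ at which $S\geq1-\alpha$.  At these times $S_t<1$.  Since $\gamma_k\leq1-\alpha$, no expert errs.
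\item[(d)] At time $u$ we have $S_u\in[1,1+\alpha)$.  Play $\beta_u=x_u^1\in[\alpha,1)$.  Exactly the experts $2,\ldots,k$ err, so $x_{u+1}^1=\alpha+\gamma_1S_{u+1}$ again.
\end{itemize}
Throughout, $S_t\in[-(1-\alpha),1+\alpha)$, and the rounds have bounded length.  If $\alpha$ is rational, $S_t$ takes finitely many values, so the sequence is eventually periodic.

\textbf{Step 2. Comparing losses.}  For $i\geq2$, let $G_{\tau,t}^i:=L_{\tau,t}^1-L_{\tau,t}^i$.  We claim that, for a suitable $n_0$, every round satisfies
\begin{equation}\label{suffix}
G_{\tau,s}^i\leq0\quad\forall\,1\leq\tau\leq s,
\qquad\qquad
G_{\tau,u}^i\geq\alpha\gamma_1\quad\forall\,s\leq\tau<u.
\end{equation}
In part (a), $\ell_t^1-\ell_t^i=(\gamma_i-\gamma_1)S_t(S_{t+1}-S_t)$.  So for $\tau$ in part (a) of the current round,
\begin{align*}
G_{\tau,s}^i&=\frac{\gamma_i-\gamma_1}2\Big(S_s^2-S_\tau^2-\sum_{t=\tau}^{s-1}(S_{t+1}-S_t)^2\Big)\\
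&\leq-\frac{\gamma_2-\gamma_1}2\,(s-\tau-1)\min(\alpha,1-\alpha)^2.
\end{align*}
Here we used that the last squared increment is $(1-\alpha)^2\geq S_s^2$.  Parts (b)--(d) last at most $2/\alpha+1$ steps, and all losses lie in $[0,2]$.  So any portion of them contributes at most $4/\alpha+2$ to $G^i$.  Choose $n_0$, depending only on $\alpha$ and the grid, so that a complete part (a) contributes at most $-(4/\alpha+2)$.  Within $[\tau,s)$, every portion of parts (b)--(d) is followed by a complete part (a).  This proves the first half of \eqref{suffix}.

In parts (b) and (c), we have respectively
\begin{align*}
\ell_s^1-\ell_s^i&=(x_s^1-\beta_s)+\alpha(x_s^i-x_s^1)\geq\alpha(\gamma_i-\gamma_1)S_s,\\
\ell_t^1-\ell_t^i&=\alpha(x_t^i-x_t^1)=\alpha(\gamma_i-\gamma_1)S_t+\alpha\gamma_1.
\end{align*}
For $s\leq\tau<u$, the numbers $S_\tau,\ldots,S_{u-1}$ form an arithmetic progression with $S_\tau+S_{u-1}\geq0$.  So their sum is nonnegative.  Since time $u-1$ belongs to part (c), the second half of \eqref{suffix} follows.

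\textbf{Step 3. Comparing weights.}  Let $r_t^i:=p_t^i/p_t^1$.  Divide \eqref{unroll} for expert $i$ by \eqref{unroll} for expert $1$.  For $v\leq t$, this expresses $r_t^i$ as a convex combination of
\begin{equation}\label{convex}
r_v^i\,e^{\eta G_{v,t}^i}\qquad\text{and}\qquad e^{\eta G_{\tau,t}^i},\quad v<\tau\leq t.
\end{equation}
The coefficient of the term $\tau=t$ is $\sigma/(kp_t^1)$.

First take $v=1$ and $t=s$.  Since $r_1^i=1$, \eqref{suffix} gives $r_s^i\leq1$.  Next take $v=s$ and $t=u$.  The term $\tau=u$ equals $1\geq r_s^i$.  By \eqref{suffix}, every other term of \eqref{convex} is at least $e^{\eta\alpha\gamma_1}r_s^i$.  The coefficients of these other terms add up to
\[
\frac{p_u^1-\sigma/k}{p_u^1}\geq p_u^1-\frac\sigma k\stackrel{\eqref{weights}}{\geq}(1-\sigma)\frac\sigma k\,e^{-2\eta}.
\]
Hence $r_u^i\geq(1+c)r_s^i$, where $c>0$ depends neither on $i$ nor on the round.  Summing over $i\geq2$ gives $(1-p_u^1)/p_u^1\geq(1+c)(1-p_s^1)/p_s^1$, which rearranges to
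\[
p_s^1-p_u^1\geq c\,p_u^1(1-p_s^1)\geq c\,(\sigma/k)^2.
\]

\textbf{Step 4. Counting errors.}  In parts (a) and (c), DtACI errs exactly when expert $1$ does.  At times $s$ and $u$ together, expert $1$ makes one error, while the expected number for DtACI is
\[
p_s^1+(1-p_u^1)\geq1+c\,(\sigma/k)^2.
\]
Expert $1$ errs with long-run frequency $\alpha$, and the rounds have bounded length.  Therefore $\limsup_{T\to\infty}\cov_T<1-\alpha$.
\end{proof}

\section{AgACI and Averaged DtACI}\label{secavg}

In this section we also allow $\gamma_1=0$, since AgACI is often run with one expert that never moves.

\begin{definition}[\textbf{Averaging rule}]\label{avgdef}
An averaging rule outputs the level $\sum_iw_t^ix_t^i$ at time $t$, where the weights $w_t^i$ are positive, sum to $1$, and are otherwise arbitrary.
\end{definition}

Averaged DtACI is an averaging rule, with constant or varying parameters.  AgACI truncates infinite endpoints and then averages the upper and the lower endpoints with two sets of positive weights.  On the instance \eqref{real}, it agrees with an averaging rule in the two situations that we need.
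\begin{itemize}
\item If $\beta_t=1$ and all levels are less than $1$, every expert's interval contains $Y_t=0$.  So AgACI covers.
\item If all levels lie in $(0,1)$, the lower endpoint is negative and $Y_t\geq0$.  So AgACI errs exactly when $\beta_t<\sum_iw_t^ix_t^i$, where $w_t$ are its weights for the upper endpoint.
\end{itemize}
The next result therefore contains Theorem \ref{main3}.

\begin{theorem}[AgACI Counterexample]\label{agaci}
Let $\alpha<1/2$ and $0\leq\gamma_1<\cdots<\gamma_k<1/2$.
\begin{itemize}
\item[(i)] There is a sequence on which AgACI and every averaging rule err with long-run frequency $k\alpha/(k-1)$.
\item[(ii)] Suppose $\alpha=1/n$ for an integer $n$.  There is a sequence, periodic from time $2$ on, on which they err with long-run frequency $2\alpha$ if $\gamma_1>0$, and $3\alpha/2$ if $\gamma_1=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $x_t^i=\alpha+\gamma_iS_t^i$, where $S_t^i:=\sum_{u<t}(\alpha-e_u^i)$.  We use two moves.  A \emph{pass} is $\beta_t=1$, played when all levels are less than $1$.  No expert errs, the rule covers, and every $S^i$ rises by $\alpha$.  A \emph{strike} is $\beta_t=\min_ix_t^i$, played when the levels lie in $(0,1)$ and are not all equal.  It spares the lowest experts, and all the others err.  The rule errs too, because its weights are positive.

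In each construction below, every expert with $\gamma_i>0$ has $S^i\leq1$ at all times and $S^i\geq-2\alpha$ at strikes.  Since $\alpha,\gamma_k<1/2$, the levels are then in the required ranges.

For (i), play $\beta_1=0$, so that every $S^i$ becomes $\alpha-1$.  Pass until the common value lies in $[-\alpha,0)$.  From such a state we play a round of $k$ strikes, which spare the experts $k,k-1,\ldots,1$ in this order.  During the round, the experts not yet spared share a value $S$, and the others share the value $S+1$.  Play each of the first $k-1$ strikes when $S\in[-\alpha,0)$, and the last when $S\in[-2\alpha,-\alpha)$.  After each of the first $k-1$ strikes, $S<\alpha-1<-\alpha$, so zero or more passes bring $S$ into the next window.

At each strike $S<0<S+1$.  So the unique lowest expert is the one with the largest index among those not yet spared, as required.  After the last strike, all $S^i$ are again equal and lie in $[-\alpha,0)$.  In each round the rule errs $k$ times and expert $k$ errs $k-1$ times.  The rounds have bounded length, so \eqref{balance} gives (i).

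For (ii), begin with one pass, so that every $S^i$ equals $\alpha$.  If $\gamma_1>0$, repeat the following $n$ steps.
\begin{itemize}
\item Strike.  Only expert $1$ is spared, so $S^1=2\alpha$ and $S^i=2\alpha-1$ for $i\geq2$.
\item Pass $n-2$ times.  Now $S^1=1$, and all the other experts are at level $\alpha$.
\item Strike.  Only expert $1$ errs, and every $S^i$ equals $\alpha$ again.
\end{itemize}
The rule errs twice in every $n$ steps.

If $\gamma_1=0$, expert $1$ stays at level $\alpha$, and we track only $i\geq2$.  Since $n\geq3$, we may repeat the following $2n$ steps.
\begin{itemize}
\item Strike, sparing only expert $1$, and pass $n-3$ times.  Now $S^i=-\alpha$ for all $i\geq2$.
\item Strike, sparing only expert $k$, and pass $n$ times.  Now $S^k=1$, and all the other experts are at level $\alpha$.
\item Strike.  Only expert $k$ errs, and $S^i=\alpha$ again for all $i\geq2$.
\end{itemize}
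The rule errs three times in every $2n$ steps.
\end{proof}

\begin{remark}
A strike need not place $\beta_t$ exactly at an expert's level.  For a given deterministic rule, it may use any value that is above the lowest level and below both the next distinct level and the rule's output.  The errors of the experts and of the rule are unchanged.
\end{remark}

When the weights are bounded below, the switches of Section \ref{secswitch} give a much larger loss of coverage.

\begin{theorem}[Averaged DtACI Counterexample]
Let $\alpha\in(0,1)$, $k\geq2$, $\omega\in(0,1/k]$ and $\delta>0$.  There are a grid of $k$ positive step sizes and a sequence on which every averaging rule with all weights at least $\omega$ has limiting coverage, in the sense of $\limsup$, at most $(1-\alpha)^k+\delta$.  Taking $\omega=\sigma/k$, this applies to averaged DtACI for every $\eta$.
\end{theorem}

\begin{proof}
Use the sequence \eqref{betadef} with $m=k$ groups of one expert each.  Take $b_0:=1$ and
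\[
a_j:=(\omega/4)^j,\qquad b_j:=\omega a_j/2\quad\text{for }1\leq j\leq k,\qquad\mu:=\omega a_k/8.
\]
Then \eqref{levels} holds, since $a_j+4\mu<2a_j\leq b_{j-1}$.  All levels are at least $-1/R>-\mu$.  So when $J_t=j\geq1$, Lemma \ref{switch}(i) gives
\[
\sum_{i=1}^kw_t^ix_t^i>\omega a_j-\mu>b_j=\beta_t.
\]
The rule can therefore cover only when $J_t=0$.  By Lemma \ref{switch}(iii), these times have upper density at most $(1-\alpha)^k+\delta$ when $R$ is large enough.
\end{proof}

\end{document}
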